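\documentclass[onecolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Pair correlations alone can approach the channel capacity:\\
Ising chains as codes without an encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-point autocorrelations of a binary message can by themselves do the work of a capacity-approaching code. For every rate $0<R<1$ and every gap $0<\Delta\le 1-R$, there is a translation-invariant Ising chain, with pair couplings of finite range and no field, that has at least $2^{RL}$ low-energy configurations of each large length $L$. Every one of them can be sent uncoded over any binary-input memoryless symmetric channel of capacity at least $R+\Delta$, and recovered with expected bit error rate at most $\Delta$. The thermal ensemble at a suitable finite temperature concentrates on these configurations and has entropy at least $R$ bits per symbol. The couplings are designed for $R$ and $\Delta$, and their range is very large but independent of $L$. The proof uses narrow frequency bands on many length scales as real-valued parity checks, and shows that almost no check is wasted.
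\end{abstract}

\maketitle

Reliable digital communication is normally arranged in two steps. A compressor strips the message of its own redundancy, and an encoder then adds redundancy of a more useful kind \cite{Shannon}. Kanter and Rosemarin \cite{KR} proposed to omit the first step. They describe a message $x\in\{\pm1\}^L$ by its periodic autocorrelations
\begin{equation}
C_k(x)=\frac1L\sum_{t\in\mathbb Z_L}x_tx_{t+k},\qquad k=1,\dots,K,
\end{equation}
and obtain the entropy $H(C_1,\dots,C_K)$ of such messages from an Ising chain with pair couplings. On a binary symmetric channel with flip probability $f$, the number of message bits sent reliably per channel use is at most
\begin{equation}\label{bound}
R^\star=\frac{1-H_2(f)}{H(C_1,\dots,C_K)},
\end{equation}
where $H_2$ is the binary entropy in bits. Their simulations for $K=2,3$ come close to this bound with a low-density parity-check encoder.

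This paper asks whether the second step can be omitted as well:
\begin{itemize}
\item are there autocorrelations for which the bound (\ref{bound}) is approached, at one channel use per message bit, with no encoder at all?
\item can this hold for every message with these autocorrelations, and not only for typical ones?
\end{itemize}
We prove that both answers are yes. Earlier work gives several reasons to expect otherwise:
\begin{itemize}
\item The low-order statistics of a good code are nearly those of pure noise \cite{SV}. The spin-glass codes of Sourlas approach Shannon's bound as the order of the interactions grows \cite{Sourlas}.
\item A translation-invariant pair Hamiltonian sees only the power spectrum. Missing frequencies allow error correction in real-valued signals \cite{DS}, but a stationary binary sequence with a spectral gap is periodic \cite{BSW}.
\item The closest positive results known to us concern spectral-null codes, in which a null of order $k$ gives Hamming distance at least $2k$ \cite{nulls}. They do not establish transmission near capacity at a fixed noise level.
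\end{itemize}
Uncoded transmission is known to be optimal at a fixed positive distortion for matched sources and channels \cite{GRV}, and the redundancy of a source has been used to correct errors \cite{natural}. Here the error rate and the gap to capacity are both arbitrarily small, and the only knowledge about the message is one linear inequality among its autocorrelations.

\begin{theorem}\label{main}
Let $0<R<1$ and $0<\Delta\le1-R$. There are an integer $K$, real couplings $J_1,\dots,J_K$, a level $E$ and an inverse temperature $0<\beta<\infty$ with the following property. Put
\[
U(x)=\sum_{k=1}^KJ_kC_k(x),\qquad \cC_L=\{x\in\{\pm1\}^L:U(x)\le E\}.
\]
Then for all sufficiently large $L$:

(i) $\cC_L$ contains at least $2^{RL}$ sequences with identical values of $C_1,\dots,C_K$.

(ii) For every binary-input memoryless symmetric channel of capacity at least $R+\Delta$ bits there is a randomized decoder which recovers each $x\in\cC_L$, sent as it stands, with expected bit error rate at most $\Delta$.

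(iii) The Gibbs measure proportional to $e^{-\beta LU(x)}$ has entropy at least $RL$ bits, and the probability it gives to $\cC_L$ tends to $1$.
\end{theorem}

From now on entropies are in nats. Theorem \ref{main} will follow from a counting statement in which no channel appears. Given $\rho$ and $\ell$, a \emph{list} is a subset of $\{\pm1\}^\ell$ with at most $e^{\rho\ell}$ elements. It represents the receiver's local uncertainty, $\rho$ nats per symbol.

\begin{theorem}\label{lists}
Let $0<\rho<\ln2$ and $0<\eps\le1/12$, and let $\ell\ge1/\eps$ be an integer. There is an energy $\cE(x)=J_0+\sum_{k=1}^KJ_kC_k(x)$, with $J_0>2$, such that for all sufficiently large $L$:

(a) At least $e^{(\ln2-\rho-17\eps)L}$ sequences have $\cE(x)\le1$.

(b) For any lists $\cL_t$, $t\in\mathbb Z_L$, at most $e^{9\eps L}$ sequences satisfy both $\cE(x)\le2$ and $(x_t,\dots,x_{t+\ell-1})\in\cL_t$ for all but at most $\eps L$ values of $t$.
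\end{theorem}

The energy will force the Fourier coefficients of a window, in a sparse set of narrow bands, to repeat those of an earlier window up to a tiny error $\sigma=e^{-D}$. Each real coefficient then acts as a parity check and costs about $D$ nats of entropy. We must show that it also removes about $D$ nats of the receiver's uncertainty, even when earlier checks have removed nearly all of it. A random choice of bands contains too little randomness for the usual random-coding argument. We therefore impose the checks in small batches, on windows of geometrically growing length, and follow the number of $q$-tuples of replicas that no check separates \cite{potential}.

We begin by showing that any set of words has a large part on which a prescribed family of observables is concentrated \cite{decomp}.

\begin{lemma}\label{ball}
Let $u$ map a nonempty finite set $A$ into a real Hilbert space, with $\|u\|^2\le2$, and let $\Lambda>0$. There are a set $\Pi\subseteq A$ with $|\Pi|\ge e^{-2\Lambda}|A|$ and a vector $w$ such that, for $X$ uniform on $\Pi$,
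\begin{equation}\label{tail}
\Pr\{\langle u(X)-w,v\rangle\ge t\}\le e^{-\Lambda t^2}\qquad(\|v\|\le1,\ t\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Let $r(\Pi)$ be the radius of the smallest ball containing $u(\Pi)$. Choose a nonempty $\Pi$ maximizing $\ln|\Pi|-\Lambda r(\Pi)^2$, and let $w$ be the center of its ball. Comparison with $A$ gives the size bound. It suffices to prove (\ref{tail}) for $\|v\|=1$. The points of $\Pi$ with $\langle u-w,v\rangle\ge t$ satisfy $\|u-w-tv\|^2\le r(\Pi)^2-t^2$. By maximality there are at most $e^{-\Lambda t^2}|\Pi|$ of them.
\end{proof}

Call $\Pi\subseteq\{\pm1\}^b$ \emph{tame} if $|\Pi|\ge e^{\eps b/8}$ and there is $w\in\mathbb R^b$ such that, for $X$ uniform on $\Pi$ and every unit vector $v\in\mathbb R^b$,
\[
\Pr\{|\langle X-w,v\rangle|\ge t\}\le2e^{-\eps t^2/16}\qquad(t\ge0).
\]
The variance and the centered third absolute moment of $\langle X,v\rangle$ are then at most a constant $c_1=c_1(\eps)\ge1$. The spectrum of $\Pi$ is
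\[
S(\theta)=\E|\tilde X(\theta)-\E\tilde X(\theta)|^2,\qquad
\tilde X(\theta)=b^{-1/2}\sum_{t=0}^{b-1}X_te^{i\theta t}.
\]
It is an even trigonometric polynomial of degree less than $b$, with $0\le S\le c_1$. Below, $\int$ denotes the average over $\theta\in[0,2\pi]$.

\begin{lemma}\label{szego}
Let $\gamma=e^{-4/\eps^2}$. There is $\tau=\tau(\eps)\in(0,1)$ such that, for every $b$ and every tame set, $S(\theta)<2\tau$ on at most a fraction $\gamma/2$ of the circle.
\end{lemma}

\begin{proof}
Concatenate independent uniform words of $\Pi$ into a two-sided sequence $(X_t)$. Its entropy per symbol is at least $\eps/8$. For a real polynomial $a(z)=\sum_k a_kz^k$ with $a_0=1$, put $\xi_t=\sum_ka_k(X_{t-k}-\E X_{t-k})$. The average of $\E\xi_t^2$ over a period is $\int|a(e^{i\theta})|^2S$.

The number $X_t-\xi_t$ is determined by the past, and its sign equals $X_t$ unless $|\xi_t|\ge1$. Let $h$ be the binary entropy in nats, restricted to $[0,1/2]$. Fano's inequality and concavity give $\int|a|^2S\ge h^{-1}(\eps/8)$. By Szeg\H{o}'s theorem \cite{GS}, the infimum of the left side over $a$ is $\exp\int\ln S$. Hence the nonnegative function $\ln(c_1/S)$ has mean at most $\ln(c_1/h^{-1}(\eps/8))$, and Markov's inequality finishes the proof.
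\end{proof}

Next we join $B$ blocks of length $b$ into a window of length $n=Bb$, and cut its frequencies into bands of width $T$. We assume that $2T$ divides $n$, that $n\ge4T$, and that $B\ge2\pi Tc_1/\tau$. There are $P=n/(2T)-1$ bands $I_p=\{(p-1)T+1,\dots,pT\}$, and we put
\begin{equation}
\Phi_p(x)=\Big(n^{-1/2}\sum_{t=0}^{n-1}x_te^{2\pi ikt/n}\Big)_{k\in I_p}\in\mathbb C^T\cong\mathbb R^{2T}.
\end{equation}
Band $p$ is \emph{weak} for a tame set if $S(\theta_p)<\tau$, where $\theta_p=2\pi pT/n$. Bernstein's inequality $|S'|\le bc_1$ then gives $S<2\tau$ throughout $[\theta_{p-1},\theta_p]$. By Lemma \ref{szego}, a tame set therefore has at most $\gamma(P+1)/2\le\gamma P$ weak bands.

The following lemma says that the coefficients in the other bands are spread out \cite{PW}. It is essential that its error term does not depend on $b$.

\begin{lemma}\label{spread}
Let $X$ consist of $B$ independent blocks, each uniform on a tame set, and let $d_p$ be the fraction of these sets for which band $p$ is weak. For $0<s^2\le\tau$,
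\[
\sup_z\E\, e^{-|\Phi_p(X)-z|^2/s^2}\le(s^2/\tau)^{T(1-d_p)}+e_p,
\qquad \frac1P\sum_pe_p=O(B^{-1/2}),
\]
where $e_p\ge0$ and the implied constant depends only on $\eps,s,T$.
\end{lemma}

\begin{proof}
Block $j\in\{0,\dots,B-1\}$ contributes $B^{-1/2}e^{2\pi ikj/B}\tilde X_j(2\pi k/n)$ to coordinate $k$. Its contribution to $\Phi_p$ has centered third absolute moment $O(B^{-3/2})$. The test function has bounded derivatives of orders two and three, uniformly in $z$. By Lindeberg's replacement argument we may thus replace $\Phi_p(X)$ by a Gaussian vector with the same mean and covariance, at a cost $O(B^{-1/2})$.

Let $S_j$ be the spectrum of block $j$. Since $|2\pi k/n-\theta_p|\,b\le2\pi T/B$ for $k\in I_p$, the Hermitian covariance of $\Phi_p(X)$ is $\Sigma+O(1/B)$, where
\[
\Sigma_{kl}=\frac1B\sum_jS_j(\theta_p)e^{2\pi i(k-l)j/B},\qquad k,l\in I_p.
\]
The covariance without complex conjugation is $Q_{kl}=n^{-1}\sum_{t,t'}\Gamma_{tt'}e^{2\pi i(kt+lt')/n}$, where $\Gamma$ is the block-diagonal covariance matrix of $X$. For each residue of $t+t'$ modulo $n$, at most $2b$ pairs $(t,t')$ lie in a common block. Parseval's identity and the Cauchy--Schwarz inequality give, for every fixed $l$,
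\[
\sum_{k\in\mathbb Z_n}|Q_{k,k+l}|^2\le\frac{2b}n\operatorname{Tr}\Gamma^2\le2bc_1 .
\]
Summing over $|l|<T$ and using $P\ge Bb/(4T)$, we find that $\sum_{k,l\in I_p}|Q_{kl}|^2$ has average $O(1/B)$ over $p$.

A Gaussian expectation of a function with bounded second derivatives is Lipschitz in the covariance. At an average cost $O(B^{-1/2})$ we may therefore use a circular complex Gaussian with covariance $\Sigma$. For this Gaussian the supremum over $z$ equals $\det(I+\Sigma/s^2)^{-1}$.

Write $\Sigma=V^*\operatorname{diag}(S_j(\theta_p))V$. As $B\ge T$, the $B\times T$ matrix $V$ has orthonormal columns, and its rows have squared norm $T/B$. Each eigenvalue of $\Sigma$ is thus a weighted average of the $S_j(\theta_p)$, and the total weight of each $j$ is $T/B$. By concavity,
\[
\ln\det(I+\Sigma/s^2)\ge\frac TB\sum_j\ln\big(1+S_j(\theta_p)/s^2\big)\ge T(1-d_p)\ln(\tau/s^2).\qedhere
\]
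\end{proof}

We now fix the constants, given $\rho,\eps,\ell$. Put $G=2^\ell+1$, so that the sizes of all lists sum to at most $e^{G\ell}$, and take $q=\lceil4G/\eps\rceil$ replicas. With $\sigma=e^{-D}$ and $\lambda=32De^{2D}/(\eps^2\rho)$, choose first $D$ and then $T$ so large that
\begin{equation}\label{const}
D\ge2/\eps,\qquad q/\tau\le\sigma^{-2\eps},\qquad
\ln(1+\lambda)\le2D(1+\eps),\qquad \lambda(1+\ln T)\le2\eps DT .
\end{equation}

For an indexed family $\cF$ of subsets of $\{\pm1\}^b$, define the replicated partition function
\[
Z(\cF)=\sum_{A\in\cF}|A|^q .
\]
Given bands $p_1,\dots,p_N$, with repetitions allowed, the \emph{label} of a window is the integer vector obtained by dividing the $2TN$ real coordinates of $\Phi_{p_1},\dots,\Phi_{p_N}$ by $\sigma$ and rounding down. The refined family $\cF'$ is obtained by forming all products of $B$ members of $\cF$ and splitting each product according to the label. Always $Z(\cF')\le Z(\cF)^B$. The central step is that the bands can be chosen so that almost the whole cost of the label is gained.

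\begin{lemma}\label{step}
There are integers $B$ and $1/\alpha$, with $\delta:=2TD\alpha\le\eps$, such that the following holds for every sufficiently large multiple $b$ of $2T/\alpha$. If
\[
\sum_{A\in\cF}|A|\le e^{Gb}\qquad\text{and}\qquad Z(\cF)\ge e^{q\eps b},
\]
then some choice of $N=\alpha n$ bands, where $n=Bb$, gives
\begin{equation}\label{gain}
Z(\cF')\le Z(\cF)^B\,e^{-q(1-6\eps)\delta n}.
\end{equation}
\end{lemma}

\begin{proof}
Independently for each block $j$, draw $A_j\in\cF$ with probability $|A_j|^q/Z(\cF)$, and then independent uniform words $X_j^1,\dots,X_j^q\in A_j$. Let $X^a$ be the window with blocks $X_j^a$. Then $Z(\cF')/Z(\cF)^B$ is the probability that $X^1,\dots,X^q$ all have the same label. We bound this probability in four steps.

\emph{Decomposition.} Put $s^2=q\sigma^2$ and $\kappa=(q-1)/s^2$. For $z\in\mathbb R^{2T}$ let $\psi(z)\in L^2(\mathbb R^{2T})$ b[... truncated ...]
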